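# Sharp Exponents for Truth Table Invariant CADs of Vertically Convex Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradford, Davenport, England, McCallum and Wilson use an equational constraint in each formula to shrink a truth table invariant cylindrical algebraic decomposition (TTICAD). We show that convexity in the last variable lowers the exponent of the number of constraints by the same amount, with no equation present.

Fix the number $n\ge2$ of variables, a degree bound and $\varepsilon>0$. Consider $t$ conjunctions of $m$ polynomial constraints, where each constraint defines an interval on every line parallel to the last axis. These have a TTICAD with $O(t^{2^n-1}m^{2^{n-1}-1+\varepsilon})$ cells, whereas the sign-invariant bound has $m^{2^n-1}$. For linear equations and inequalities the $\varepsilon$ can be removed, and explicit examples attain the bound for all $t$ and $m$.

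If $n\ge3$ and each linear conjunction has an equation involving the last variable, the worst-case size of a smallest TTICAD is $\Theta(t^3(t^4+t^2m)^{2^{n-2}-1})$. This roughly halves the exponent of $m$ given by the original algorithm. If the equations may be quadratic, and $t\ge4n$, that algorithm's bound cannot be improved. The results concern cell counts, not running time.

## 1 Introduction

The size of a cylindrical algebraic decomposition (CAD) depends on what must be invariant on its cells. Bradford et al. [6] asked only for the truth values of a list of formulae. They showed that if every formula has an equational constraint, then most resultants may be left out of the first projection. For $m$ constraints in $n$ variables this lowers the exponent of $m$ in the cell count from $2^n-1$ to $2^{n-1}-1$. They closed by asking whether other shapes of formula allow such savings, and what can be done for input which is not well oriented.

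We answer both questions for conjunctions whose constraints are each convex in the last variable. For fixed dimension and degree, the exponent of $m$ for this class is $2^{n-1}-1$, up to an arbitrarily small $\varepsilon$. No equation, general position or well-orientedness is needed. The saving combines with that from equations when these are in solved form and the convexity holds after substitution. For linear conjunctions we find the exact order of growth, jointly in the number of formulae and their length.

### 1.1 Background on CAD

We use variables $x_1\prec\dots\prec x_n$ and allow real coefficients, although all our examples are rational. The map $\pi$ drops the last coordinate, and the direction of that coordinate is called *vertical*.

**Definition 1.** The CAD of $\mathbb R^0$ has one cell. A CAD of $\mathbb R^k$ is obtained from a CAD of $\mathbb R^{k-1}$, the *induced* CAD, by cutting the cylinder over each cell along finitely many disjoint graphs of continuous semi-algebraic functions. The graphs (*sections*) and the remaining pieces (*sectors*) form the *stack* over that cell. A *TTICAD* for formulae $\phi_1,\dots,\phi_t$ is a CAD in which the solution set of each $\phi_i$ is a union of cells.

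Our lower bounds apply to all such CADs. Our upper bounds give CADs *of bounded degree*, meaning that each section is a root of a single polynomial of degree $O(1)$, delineable over the base cell. So the saving does not come from sections defined piecewise.

Throughout, $n$, the degree bound $d$ and $\varepsilon$ are fixed, and implied constants may depend on them. We write
$$q(n)=2^{n-1}-1 .$$

The closest earlier work is the following.

1. **Cell counts.** For $t$ formulae with $m$ polynomials each, Collins' algorithm [9] gives $O((tm)^{2^n-1})$ cells. The algorithm of [6], which extends McCallum's [15], has $O(t^2+tm)$ polynomials after one projection. When it succeeds and no equational constraint is nullified, it therefore gives
$$O\big(t\,(t^2+tm)^{q(n)}\big)\tag{1}$$
cells; see the analysis in [7]. The extension in [7] accepts formulae without an equation, but projects all their polynomials in full. Further equations are exploited in [10, 12].
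2. **Local projection.** Strzeboński [21] computes a projection set separately for each cell. The patches of Section 2.3 are a form of this idea, arranged so that we can prove a worst-case bound.
3. **Lower bounds.** Doubly exponential examples are given in [8, 11], and minimal CADs are studied in [17].
4. **Polyhedra and envelopes.** Arrangements of convex polyhedra are counted in [4], and envelopes of algebraic functions in [19]. Overlays of envelopes in two and three variables are bounded in [3, 14], and vertical decompositions of envelopes in dimension up to four in [1].

We know of no earlier bound for general $n$ in which convexity lowers the exponents in item 1.

### 1.2 Vertically Convex Clauses

An *atom* is a sign condition on one polynomial, and a *clause* is a conjunction of atoms.

**Definition 2.** An atom is *vertically convex* if its solution set meets every vertical line in an interval, which may be empty, a point or unbounded. A clause is *vertically convex* if all its atoms are. A clause is *linear* if its atoms have degree at most one and none uses $\ne$.

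Any atom of degree at most one in $x_n$ which does not use $\neq$ is vertically convex, whatever its degree in the other variables. An example is $xy-\frac14<0$ from [6]. So are $g<0$ and $g\le0$ when $g$ is convex in $x_n$. The solution set of a vertically convex clause need not be convex or connected.

**Definition 3.** Let $2\le r<n$. Clauses $\phi_i$ are in *solved form of dimension $r$* if
$$\phi_i=\psi_i(x_1,\dots,x_r)\wedge\bigwedge_{j>r}x_j=f_{ij}(x_1,\dots,x_r)$$
for clauses $\psi_i$ and polynomials $f_{ij}$.

For $n\ge3$, a linear clause with an equation involving $x_n$ takes this form, with $r=n-1$, after substitution.

### 1.3 Worked Example

With $x\prec y\prec z$, consider
$$\phi:=\;z=0\;\wedge\bigwedge_{\alpha\in\{0,1,3,7\}}y\ge\alpha x-\alpha^2 .$$
The four lines cross at $x=1,3,4,7,8,10$. The algorithm of [6] builds a sign-invariant CAD of the plane for them, with $7\cdot9+6\cdot7=105$ cells, and lifts it to 315 cells. However, over any value of $x$ only the highest line matters. In Section 2.4 we use this to obtain 63 cells.

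## 2 Projection Operators

### 2.1 Known Results

We use four published theorems. A finite set $A$ of polynomials is *delineable* over a connected set $c$ if two conditions hold. First, each element either vanishes on all of $c\times\mathbb R$, or has as its zeros there finitely many disjoint continuous graphs over $c$. Second, graphs of different elements are equal or disjoint. The cells of the resulting stack are then sign-invariant for $A$.

**Theorem 1 ([9]).** *Let $A$ consist of $\kappa$ polynomials of degree $O(1)$ in $x_1,\dots,x_k$. There is a set $\operatorname{Proj}(A)$ of $O(\kappa^2)$ polynomials of degree $O(1)$ in $x_1,\dots,x_{k-1}$ such that $A$ is delineable over every connected semi-algebraic set on which $\operatorname{Proj}(A)$ is sign-invariant.*

A set has *complexity at most $\beta$* if it is defined by a quantifier free formula in at most $\beta$ polynomials of degree at most $\beta$. We also use the standard fact that CAD and quantifier elimination turn input of bounded complexity into output of bounded complexity.

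**Theorem 2 (Upper Bound Theorem [16]).** *For fixed $e$, a polyhedron defined by $O(m)$ linear inequalities in an affine space of dimension $e$ has $O(m^{\lfloor e/2\rfloor})$ faces.*

**Theorem 3 ([5]; [20, Theorem A.2]).** *Let $P$ be a polynomial on $\mathbb R^j$ of degree at most $R$, where $j,R\ge1$. Then $\{P\ne0\}$ has $O_j(R^j)$ connected components. The zero set of a non-zero polynomial of degree at most $b$ meets $O_{j,b}(R^{j-1})$ of them.*

It follows that polynomials $P_i$ on $\mathbb R^j$ whose degrees sum to at most $R$ have $O_j(R^j)$ sign vectors, zeros included. To see this, choose a point for each sign vector, and $\delta>0$ below every non-zero $|P_i|$ at these points. The points then lie in different components of $\{\prod_i(P_i^2-\delta^2)\ne0\}$.

**Theorem 4 ([13, Theorem 1.2]).** *For each non-zero $v\in\{0,1\}^s$ let $f_v$ be a continuous real function on the product of spheres $\prod_{i=1}^sS^{2^{i-1}}$. Suppose that negating the $i$th argument multiplies $f_v$ by $(-1)^{v_i}$. Then the $f_v$ have a common zero.*

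### 2.2 A Projection Operator for Linear Clauses

We start with the linear case, where we can project faces in place of polynomials. Relaxing the strict inequalities of a linear clause $\phi_i$ gives a closed polyhedron $K_i$. The solution set of $\phi_i$ is a union of relatively open faces of $K_i$.

We also allow $s\ge0$ further hyperplanes, which will later be the cross resultants. Let $\mathcal F_n$ consist of these hyperplanes and all non-empty relatively open faces of the $K_i$. Put
$$\mathcal F_{k-1}=\{\pi(F\cap G)\mid F,G\in\mathcal F_k,\ F\cap G\neq\emptyset\},$$
where $F=G$ is allowed.

A member $F$ of $\mathcal F_k$ is thus built from $N=2^{n-k}$ members $F_\lambda$ of $\mathcal F_n$, indexed by the binary words $\lambda$ of length $n-k$. Fix $x\in\mathbb R^{k-1}$. Take one variable $u$, and one variable $z_w$ for each word $w$ of length less than $n-k$. This makes $N$ variables in all. Define affine maps $p_\lambda:\mathbb R^N\to\mathbb R^n$ by
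$$p_\lambda(u,z)=(x,\,u,\,z_\emptyset,\,z_{\lambda_1},\,\dots,\,z_{\lambda_1\cdots\lambda_{n-k-1}}).\tag{2}$$
Then $(x,u)\in F$ if and only if some $z$ satisfies $p_\lambda(u,z)\in F_\lambda$ for every $\lambda$.

**Theorem 5.** *Consider $t$ linear clauses with at most $m$ atoms each, and $s$ hyperplanes, in $\mathbb R^n$. There is a TTICAD with affine sections, in which each hyperplane is a union of cells, having*
$$O\big((s+t)(s^2+t^2m)^{q(n)}\big)$$
*cells. For $s=0$ this is $O(t^{2^n-1}m^{q(n)})$.*

*Proof.* We use the following facts about relative interiors $F,G$ of polyhedra [18, §§6, 19].

- If they meet, then $F\cap G$ is relatively open with closure $\overline F\cap\overline G$.
- The set $\pi F$ is relatively open with closure $\pi\overline F$.
- If $G\subseteq\overline F$, then $G$ lies in $F$ or in $\overline F\setminus F$.

By downward induction, the closure of each $F\in\mathcal F_k$ is a union of members of $\mathcal F_k$. Hence so is $\overline F\setminus F$.

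Suppose we have a CAD of $\mathbb R^{k-1}$ in which each member of $\mathcal F_{k-1}$ is a union of cells, and let $c$ be a cell. Call $F\in\mathcal F_k$ a *graph* if $\pi$ is injective on it. Each graph with $c\subseteq\pi F$ gives an affine section over $c$. Two such sections are equal or disjoint, since $c$ lies in or misses $\pi(F\cap G)$. We take these sections as the stack over $c$.

It remains to consider a member $F$ with $c\subseteq\pi F$ which is not a graph. Its affine hull contains $c\times\mathbb R$, so it meets this cylinder in a relatively open set. The set $\overline F\setminus F$ meets each vertical line over $c$ in at most two points. Its members which meet the cylinder are therefore graphs, and so it meets the cylinder in a union of sections. Any other cell of the stack is connected and misses $\overline F\setminus F$, so it lies in $F$ or misses $F$. By induction we obtain the required TTICAD.

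Now fix $x\in c$. We count the sections over $c$ by their heights over $x$. Let the graph $F$ be built from $(F_\lambda)$.

Those $F_\lambda$ which are further hyperplanes pull back under (2) to define an affine subspace $Z\subseteq\mathbb R^N$, of codimension $h$ say. Some $h$ of them already define $Z$, so there are $O(s^h)$ possibilities for $Z$. The other $F_\lambda$, at most $N-h$ in number, are faces of polyhedra $K_{i_\lambda}$. Hence there are $O(s^ht^{N-h})$ possibilities for the polyhedron
$$Q=Z\cap\bigcap p_\lambda^{-1}(K_{i_\lambda}).$$

The conditions $p_\lambda\in F_\lambda$ prescribe which inequalities of $Q$ are tight, so they define a relatively open face of $Q$. On this face $u$ is constant, and equal to the height of the section. By Theorem 2 the number of sections is
$$O\Big(\sum_{h=0}^N s^h\,t^{N-h}\,m^{\lfloor (N-h)/2\rfloor}\Big).$$
This is $O(s+t)$ for $N=1$ and $O((s^2+t^2m)^{N/2})$ otherwise. Multiplying over $N=1,2,4,\dots,2^{n-1}$ gives the result. ∎

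### 2.3 A Projection Operator for Patches

In the non-linear case we attach to each set of polynomials the region where it is needed.

**Definition 4.** A *patch* $(X,A)$ in $\mathbb R^k$ is a semi-algebraic set $X$ together with a finite set $A$ of polynomials, such that every connected semi-algebraic set on which $A$ is sign-invariant lies in $X$ or misses $X$. A set *respects* the patch if it misses $X$, or if it lies in $X$ and $A$ is sign-invariant on it.

Let $X^*$ be obtained from $X$ by taking its closure within each vertical line. We define
$$(X,A)\diamond(Y,B)=\big(\pi(X^*\cap Y^*),\ \operatorname{Proj}(A\cup B)\big).$$

This is again a patch. Indeed, over a connected semi-algebraic set on which $\operatorname{Proj}(A\cup B)$ is sign-invariant, $X$ and $Y$ are unions of cells of the stack of $A\cup B$. So are $X^*$ and $Y^*$, which only add the sections bounding sectors of $X$ and $Y$.

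**Theorem 6.** *Let $\mathcal G$ be a finite family of patches in $\mathbb R^k$. Let $c\subseteq\mathbb R^{k-1}$ be a cell which respects the $\diamond$-product of any two members, equal or not. For each $(X,A)\in\mathcal G$ with $c\subseteq\pi X$, select the sections of $A$ over $c$ which lie in $X^*$. Then the selected sections define a stack, and all its cells respect every member of $\mathcal G$.*

*Proof.* The cell $c$ respects $(X,A)\diamond(X,A)=(\pi X,\operatorname{Proj}(A))$. So either $X$ misses the cylinder over $c$, or $c\subseteq\pi X$ and $A$ is delineable over $c$.

Suppose that sections selected for $(X,A)$ and $(Y,B)$ have a common point. Then $c$ meets $\pi(X^*\cap Y^*)$, so $\operatorname{Proj}(A\cup B)$ is sign-invariant on $c$. By Theorem 1 the two sections coincide. Hence we have a stack.

If a cell of this stack meets $X$, then it meets a cell $\sigma\subseteq X$ of the stack of $A$. Now $\sigma$ is either a selected section, or a sector whose bounding sections are selected. So our cell lies in $\sigma$, and therefore respects $(X,A)$. ∎

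### 2.4 Worked Example

The inequalities of Section 1.3 define a polygonal region with four edges and three vertices, at $x=1,4,10$. So $\mathcal F_1$ consists of these three points, the four intervals they leave, and $\mathbb R$. The crossings at $x=3,7,8$ never appear.

Each of the 7 cells of $\mathbb R$ carries one section, which gives 21 cells in the plane. Lifting with $z=0$ gives 63. For $m$ such lines, crossing at distinct values of $x$, the count falls from order $m^3$ to order $m$.

## 3 Constructing the TTICAD

### 3.1 Choosing the Patches

The Upper Bound Theorem does not apply to non-linear atoms, but there is a second reason to expect the exponent $\lfloor N/2\rfloor$. Over each point of $\mathbb R^{n-1}$ a vertically convex clause is decided by two of its atoms. Moreover, the points $\pi p_\lambda$ from (2) depend on only $\lfloor N/2\rfloor$ variables.

To use this we narrow down the deciding atoms by a sequence of sign tests, whose degrees have product little more than $m$. The tests come from polynomial partitioning.

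Call a family of subsets of $\mathbb R^j$ *$b$-separated* if, for any two members, some non-zero polynomial of degree at most $b$ has a zero in every connected set meeting both. The members themselves may be arbitrarily complicated. The equidistribution step in the next proof is Guth's [13].

**Lemma 7.** *For $j,b\ge1$ there is a constant $C$, and for each $R\ge1$ a constant $M_0$, with the following property. Let $\mathcal V$ be a family of $M$ subsets of $\mathbb R^j$ which is the union of two $b$-separated families. Then there are non-zero polynomials $P_1,\dots,P_s$, with degrees summing to at most $R$, such that each set*
$$O_\sigma=\{x\mid\sigma_iP_i(x)>0\text{ for all }i\},\qquad\sigma\in\{\pm1\}^s,$$
*meets at most $CM/R+M_0$ members of $\mathcal V$.*

*Proof.* The polynomials of degree at most $j2^{i/j}$ form a space of dimension greater than $2^i$. Let $P_i$ range over the unit sphere of a subspace of dimension $2^{i-1}+1$. Take $s$ maximal with $\sum_{i\le s}j2^{i/j}\le R$, so that $2^s=\Omega_j(R^j)$. If $s=0$ then $R$ is bounded and a large $C$ suffices, so assume $s\ge1$.

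Consider any choice $P=(P_i)$, and the components of $\{\prod P_i\ne0\}$. Suppose two members of the same separated family meet exactly the same components. Their separating polynomial has a zero in each of these, so by Theorem 3 there are at most $C'R^{j-1}$ of them, where $C'=C'(j,b)$.

Thus each larger set of components is the set met by at most two members of $\mathcal V$. The number of components is bounded in terms of $j$ and $R$, and each $O_\sigma$ is a union of components. Hence, for every $P$, the number of pairs $(V,\sigma)$ with $V\cap O_\sigma\neq\emptyset$ is at most
$$I=C'MR^{j-1}+M_1,\qquad M_1=M_1(j,R).$$

Let $\chi(y)=\min(1,\max(0,y))$. For $\rho>0$ put
$$G_\sigma(P)=\sum_{V\in\mathcal V}\ \sup_{x\in V,\ |x|\le\rho}\chi\big(\rho\min_i\sigma_iP_i(x)\big),$$
where an empty supremum is $0$. This is continuous in $P$, and $\sum_\sigma G_\sigma\le I$.

The functions $f_v=\sum_\sigma\big(\prod_i\sigma_i^{v_i}\big)G_\sigma$ satisfy the hypothesis of Theorem 4. At a common zero $P^\rho$ all the $G_\sigma$ are equal, by orthogonality of characters, and so each is at most $2^{-s}I$.

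Let $\rho\to\infty$ along a sequence for which $P^\rho$ converges, to $P$ say. If $V$ meets $O_\sigma(P)$, then its term in $G_\sigma(P^\rho)$ is eventually $1$. So each $O_\sigma(P)$ meets at most $2^{-s}I\le CM/R+M_0$ members. ∎

**Definition 5.** A *sign tree of type $(R_1,\dots,R_H)$* starts from the single node $\mathbb R^{n-1}$. At step $h$ each current node is split according to the signs $-,0,+$ of some non-constant polynomials whose degrees sum to at most $R_h$. These polynomials may depend on the node, and there may be none. The nodes after step $H$ are the *leaves*.

Repeated partitioning in constant degree, with zero sets handled by projection, is familiar from range searching [2]. Here we need one type to serve all nodes of all trees. We achieve this by making a node which falls on a zero set wait until the degree is next raised.

**Lemma 8.** *Fix $\eta>0$ and $\Gamma\ge1$. For each $m$ there is a type $(R_1,\dots,R_H)$ with*
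$$H=O(\log 2m),\qquad 1\le R_h=O(1),\qquad\prod_h(\Gamma R_h)=O(m^{1+\eta}),$$
*having the following property. Every vertically convex clause with at most $m$ atoms of degree at most $d$ has a sign tree of this type, over each leaf of which it is equivalent to the conjunction of $O(m^\eta)$ of its atoms.*

*Proof.* Put $D=n-1$. For $x\in\mathbb R^D$ let $I_a(x)$ be the interval on which atom $a$ holds. Let $I_a^+(x)$ be the set of reals at or above some point of $I_a(x)$, and $I_a^-(x)$ the set of those at or below one. Then $I_a=I_a^+\cap I_a^-$.

The sets $I_a^+(x)$ are totally ordered by inclusion. Let the *region* $V_a^+$ consist of those $x$ for which $a$ is the first index giving the smallest of them. Define $V_a^-$ in the same way. Over $V_a^+\cap V_{a'}^-$, the atoms $a$ and $a'$ imply all the others. So it suffices to make each leaf meet $O(m^\eta)$ regions.

For $a<a'$ the set
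$$Y^\pm_{aa'}=\{x\mid I_a^\pm(x)\subseteq I_{a'}^\pm(x)\}$$
contains $V_a^\pm$ and misses $V_{a'}^\pm$. It has complexity $O(1)$ by quantifier elimination.

A *chart of dimension $j$* is a semi-algebraic set $\Sigma\subseteq\mathbb R^D$ with a projection $\mathrm{pr}$ onto $j$ of the coordinates which is injective on $\Sigma$. We build the tree in $K=\lceil D/\eta\rceil$ rounds. After $e$ rounds the following will hold, for a constant $\beta_e$.

> Each node lies in a chart of some dimension $j$ and of complexity at most $\beta_e$, and meets $O(m^{1-(e-D+j)/K})$ regions.

This holds for $e=0$ with $\Sigma=\mathbb R^D$. For $e=K$ the exponent is $(D-j)/K\le\eta$, as required. The exponent is never negative. A node with $j=0$ is a point, meets two regions, and needs no further splitting.

Suppose the statement holds after $e<K$ rounds. Let $U$ be any subset of one of the charts $\Sigma$, of dimension $j\ge1$. By injectivity, $\mathrm{pr}(Y^\pm_{aa'}\cap\Sigma)$ contains $\mathrm{pr}(V_a^\pm\cap U)$ and misses $\mathrm{pr}(V_{a'}^\pm\cap U)$. The product of the non-zero polynomials defining the first set therefore separates the other two. So the sets $\mathrm{pr}(V_a^\pm\cap U)$ form two $b$-separated families, where $b$ depends only on $n$, $d$ and $\beta_e$.

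Let $C$ be the constant of Lemma 7 for this $b$, valid for all $j\le D$. Choose $R$ so large that $\theta=R/C$ satisfies $\theta\ge2$ and $\Gamma R\le\theta^{1+\eta}$.

The round begins with $L=\lceil\log_\theta m^{1/K}\rceil$ steps of degree $R$. At each step we apply Lemma 7 to the non-empty sets $\mathrm{pr}(V_a^\pm\cap U)$ for the current node $U$, and split $U$ by the polynomials $P_i\circ\mathrm{pr}$. A child on which one of these vanishes *waits*: it is not split again during these $L$ steps.

Suppose a node at the start of the round meets $M$ regions. A descendant which is not waiting after the $L$ steps meets at most
$$M\theta^{-L}+2M_0\le Mm^{-1/K}+2M_0$$
regions. It satisfies the statement for $e+1$ with the same chart.

One more step ends the round. Consider a waiting node, on which $P_i\circ\mathrm{pr}=0$. A CAD divides the zero set of $P_i$ into $O(1)$ cells, each of complexity $O(1)$ and dimension less than $j$. On each cell $\sigma$, the projection onto its sector coordinates is injective. So $\Sigma\cap\mathrm{pr}^{-1}(\sigma)$ is a chart of dimension less than $j$.

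We split the node by all the polynomials defining these cells, composed with $\mathrm{pr}$. Each child lies in one of the new charts and meets at most $M$ regions. As $e+j$ has not increased, the statement holds for $e+1$.

The constants $b,C,R,\beta_{e+1}$ were chosen in that order from $\beta_e$, so they depend on neither the clause nor $m$. The round contributes
$$O\big((\Gamma R)^L\big)=O\big(\theta^{L(1+\eta)}\big)=O\big(m^{(1+\eta)/K}\big)$$
to the product, and there are $K$ rounds. ∎

### 3.2 Description of the Construction and Proof

We are given $t$ vertically convex clauses with solution sets $S_i$, and at most $t$ further polynomials which are to be sign-invariant. Put $\eta=\varepsilon/((n+1)2^n)$. The constant $\Gamma$, which depends only on $n$, is fixed in the proof below.

**Construction 1.**

1. Take a sign tree for each clause from Lemma 8.
2. For each leaf $U$ of the $i$th tree, form the patch $(S_i\cap(U\times\mathbb R),A)$. Here $A$ holds the polynomials tested on the path to $U$, and those of the atoms retained over $U$.
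3. For each further polynomial $g$, form the patch $(\mathbb R^n,\{g\})$. Regard it as coming from a tree which never splits.
4. Let $\mathcal G_n$ be the family of all these patches. For $k=n,\dots,1$, let $\mathcal G_{k-1}$ be the family of all $\diamond$-products of two members of $\mathcal G_k$.
5. Lift from $\mathbb R^0$ to $\mathbb R^n$ using Theorem 6.

**Theorem 9.** *Fix $n\ge2$, $d$ and $\varepsilon>0$. Consider $t$ vertically convex clauses with at most $m$ atoms each, and at most $t$ further polynomials, all of degree at most $d$. Construction 1 gives a TTICAD of bounded degree, sign-invariant for the further polynomials, with*
$$O\big(t^{2^n-1}\,m^{q(n)+\varepsilon}\big)$$
*cells.*

*Proof.* By Theorem 6 every cell respects every member of $\mathcal G_n$, which gives the invariance claimed. Each member of $\mathcal G_n$ has $O(m^\eta)$ polynomials of degree $O(1)$. By Theorem 1, every patch at every level has $O(m^{2^n\eta})$ polynomials of degree $O(1)$.

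Fix a cell $c\subseteq\mathbb R^{k-1}$ and a point $x\in c$, and put $N=2^{n-k}$. Each patch $(X,A)$ of $\mathcal G_k$ is built from a tuple of $N$ members of $\mathcal G_n$, with sets $X_\lambda$. It contributes to the stack over $c$ only if $x\in\pi X$. We count these contributing tuples.

For each of them choose $u$ with $(x,u)\in X$. Whenever a point $p$ lies in $\pi(X_0^*\cap X_1^*)$, there are $y\in\mathbb R$ and $\sigma_0,\sigma_1\in\{0,\pm1\}$ such that
$$(p,\,y+\sigma_i\delta)\in X_i\qquad(i=0,1)$$
for all small $\delta>0$. This holds because each fibre is a finite union of points and intervals.

There are finitely many tuples, so a single value $\delta_{k+1}$ serves them all. We repeat with the finitely many new points to obtain $\delta_{k+2}$, and so on up to $\delta_n$. Using the values $y$ as the $z_w$ in (2), we find for each contributing tuple some $(u,z)$ with
$$p_\lambda(u,z)+v_\lambda\in X_\lambda\quad\text{for all }\lambda .$$
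Here the $l$th coordinate of $v_\lambda$ is $0$ for $l\le k$, and is $0$ or $\pm\delta_l$ for $l>k$.

Fix the vectors $v_\lambda$, and the tree from which each $X_\lambda$ comes. There are $O(t^N)$ ways to do so. The tuple is now determined by the leaves containing the points $\pi(p_\lambda(u,z)+v_\lambda)$. These points are affine functions of only $N'=\lfloor N/2\rfloor$ of the variables.

Descend the $N$ trees together. At step $h$, given the current nodes, the tests pull back to polynomials in $N'$ variables whose degrees sum to at most $NR_h$. By the consequence of Theorem 3, these have at most $(\Gamma R_h)^{N'}$ sign vectors for a suitable $\Gamma=\Gamma(n)$. When $N'=0$ there is just one. So the number of tuples of leaves is at most
$$\prod_h(\Gamma R_h)^{N'}=O(m^{(1+\eta)N'}).$$

The stack over $c$ therefore has $O(t^Nm^{(1+\eta)\lfloor N/2\rfloor+2^n\eta})$ cells. Multiplying over $k=1,\dots,n$, the exponent of $t$ is $2^n-1$. That of $m$ is $(1+\eta)q(n)+n2^n\eta\le q(n)+\varepsilon$. ∎

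### 3.3 Adding Equational Constraints

Equations in solved form are handled by the cross resultants of [6].

**Corollary 10.** *Consider $t$ clauses of degree at most $d$ in solved form of dimension $r$. Suppose each $\psi_i$ has at most $m$ atoms and is vertically convex in $\mathbb R^r$. Then there is a TTICAD of bounded degree with $O(t^{2^{r+1}-1}m^{q(r)+\varepsilon})$ cells. If the clauses are linear, then $O(t^3(t^4+t^2m)^{q(r)})$ cells suffice.*

*Proof.* Take a TTICAD of $\mathbb R^r$ for the $\psi_i$ which is sign-invariant for the $O(t^2)$ differences $f_{ij}-f_{i'j}$. Theorem 9, with $O(t^2)$ in place of $t$, gives one with $O(t^{2^{r+1}-2}m^{q(r)+\varepsilon})$ cells. In the linear case Theorem 5 gives one with $O(t^2(t^4+t^2m)^{q(r)})$ cells.

For a cell $c$, put $c_{ir}=c$ and let $c_{ij}$ be the graph of $(f_{i,r+1},\dots,f_{ij})$ over $c$. For fixed $j$ these graphs are equal or disjoint. When lifting to $\mathbb R^j$, use the sections $c_{ij}$ over the cells $c_{i,j-1}$, and no others. Each lift adds at most $2t$ cells above $c$, so there are $O(t)$ in all. The solution set of $\phi_i$ is the union of the $c_{in}$ over those $c$ on which $\psi_i$ holds. ∎

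## 4 Lower Bounds

### 4.1 Description of the Examples

Given a CAD, let $W_k\subseteq\mathbb R^k$ be the union of the cells of the induced CAD of $\mathbb R^k$ which are not open. If a subset of $\mathbb R^k$ is a union of cells, then its boundary lies in $W_k$ and its projection is a union of cells.

**Lemma 11.** *Let $\xi,\xi'$ be continuous functions on an open set $B\subseteq\mathbb R^{k-1}$, with graphs contained in $W_k$.*

*(a) Over any connected subset of $B$ lying in an open cell, the graph of $\xi$ lies in a single section.*

*(b) The boundary in $B$ of $\{\xi=\xi'\}$ lies in $W_{k-1}$.*

*Proof.* Over an open cell, $W_k$ is a finite union of disjoint continuous graphs, which gives (a). So on a small ball within an open cell, $\xi$ and $\xi'$ agree everywhere or nowhere, which gives (b). ∎

**Definition 6.** For integers $k\ge0$ and $M\ge1$, the *grid* $G(k,M)$ has $k$ linear *forms*. For $k\ge1$ they are $x_k$, and $\ell-Mx_k$ for each form $\ell$ of $G(k-1,M^2)$. The grid is the union of the $k(M+1)$ hyperplanes on which one of its forms takes a value in $\{0,\dots,M\}$.

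**Lemma 12.** *Each grid $G(k,M)$ has a bounded open box $B\subseteq\mathbb R^k$ with the following property. If $G(k,M)\cap B\subseteq W_k$, then $B$ contains at least $M^{2^k-1}$ open cells. If also $k\geq1$, then $\mathbb R^{k-1}$ has at least $M^{2^k-2}$ open cells.*

*Proof.* The case $k=0$ is trivial. Otherwise let $B'$ be the box for $G(k-1,M^2)$. No hyperplane of $G(k,M)$ is vertical, so we may choose a box $B$ over $B'$ containing the parts of all of them over $B'$.

The graphs $x_k=b$ and $\ell-Mx_k=a$ agree exactly where $\ell=a+Mb$. These values include $0,\dots,M^2$, so $G(k-1,M^2)\cap B'\subseteq W_{k-1}$ by Lemma 11(b). By induction $B'$ contains at least $M^{2^k-2}$ open cells. Over each of them $x_k=0,\dots,M$ are sections, with at least $M$ open cells between them. ∎

A grid with $tm$ hyperplanes is too complex to be forced by $t$ linear clauses. However, their boundaries can cross in order $t^2m$ places, and we arrange these crossings to play the part of a grid one dimension lower.

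**Theorem 13.** *Fix $n\ge2$. For all $t,m\ge1$ there is a list of at most $t$ linear clauses, each with at most $m$ inequalities, for which every TTICAD has $\Omega(t^{2^n-1}m^{q(n)})$ cells. Moreover, the induced CAD of $\mathbb R^{n-1}$ has $\Omega((t^2m)^{q(n)})$ open cells.*

*Proof.* Suppose first that $m<10(n-1)$. We may assume $t\ge2n$. Take one half-space bounded by each hyperplane of $G(n,\lfloor t/n\rfloor-1)$, and apply Lemma 12.

Otherwise put
$$\mu=\lfloor m/(2n-2)\rfloor-4,\qquad\tau=\max(1,\lfloor t/2\rfloor),\qquad T=\tau^2,\qquad M=T\mu .$$
Then $\mu\ge1$ and $M=\Omega(t^2m)$.

*A planar configuration.* Take the $2\tau$ disjoint progressions
$$p+\tfrac13+T\mathbb Z\quad\text{and}\quad\tau p'-\tfrac13+T\mathbb Z,\qquad p,p'\in\{0,\dots,\tau-1\},$$
and intersect each with $[-T/2,(M+T)/2]$. Each resulting set $E$ is non-empty and has at most $\mu/2+2$ elements. Define
$$\gamma_E(u)=\max_{\alpha\in E}(\alpha u-\alpha^2).$$
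Since $\alpha u-\alpha^2=u^2/4-(\alpha-u/2)^2$, the maximum is attained at the $\alpha$ nearest to $u/2$. Different $\gamma_E$ have no slope in common, so they agree at only finitely many points.

We claim that each integer $u\in[0,M]$ is an isolated zero of some $\gamma_E-\gamma_{E'}$, at which the sign changes. Write $u\equiv p+\tau p'\pmod T$, and let $E,E'$ come from the corresponding two progressions. Reflection in $u/2$ exchanges these progressions, and neither meets $\frac12\mathbb Z$. So each has a unique element nearest to $u/2$, say $\alpha$ and $\alpha'=u-\alpha\neq\alpha$. Both are within $T/2$ of $u/2$, so they lie in $E$ and $E'$. Near $u$ the two functions are therefore distinct lines, which cross at $\alpha+\alpha'=u$. This proves the claim.

*The clauses.* Write $x=(x_1,\dots,x_{n-2})$, $y=x_{n-1}$ and $z=x_n$. Let $\ell_1,\dots,\ell_{n-2}$ be the forms of $G(n-2,M^2)$, let $B$ be its box, and put $\ell_{n-1}=0$. Choose an integer $w>M+1+\max_i\sup_B|\ell_i|$. For $1\le i\le n-1$ put
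$$h_i=4wi,\qquad B_i=B\times(h_i-w,h_i+w),\qquad\Lambda_i(y)=R\,(2h_iy-h_i^2).$$
For each $E$ define
$$g_E=\max_i\big[\Lambda_i(y)+\gamma_E(y-h_i)\big],$$
$$\hat g_E=R'-\max_i\big[\Lambda_i(y)+\gamma_E\big(\ell_i(x)-M(y-h_i)\big)\big].$$

On the bounded set $B_i$ we have $\Lambda_i-\Lambda_{i'}\ge8Rw^2$ for $i'\ne i$. So for a large integer $R$, both maxima are attained at index $i$ throughout $B_i$. We then take an integer $R'$ so large that $g_E<\hat g_{E'}$ on every $B_i$, for all $E,E'$.

The condition $g_E\le z\le\hat g_E$ is a linear clause with at most $(n-1)(\mu+4)\le m/2$ inequalities. If $t\ge2$ we take these $2\tau$ clauses. If $t=1$ there are just two sets $E,E'$, and we take the single clause
$$g_E\le z\le\hat g_E\ \wedge\ g_{E'}<z<\hat g_{E'} .$$

*The count.* We claim that in any TTICAD, $W_{n-1}$ contains the parts in $B_i$ of the hyperplanes
$$y-h_i=b\quad\text{and}\quad\ell_i(x)-M(y-h_i)=a,\qquad a,b\in\{0,\dots,M\}.\tag{3}$$

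For $t\ge2$, the graphs of all $g_E$ and $\hat g_E$ over $B_i$ lie in boundaries of solution sets, and hence in $W_n$. The claim follows from Lemma 11(b) and the planar configuration.

For $t=1$, the graph of $\max(g_E,g_{E'})$ over $B_i$ lies in $W_n$. The clause is true on this graph exactly where $g_E>g_{E'}$. By Lemma 11(a) this truth value is locally constant within open cells, yet it changes across $y-h_i=b$. This gives the first family in (3). The graph of $\min(\hat g_E,\hat g_{E'})$ gives the second in the same way.

By the choice of $w$, the parts of the hyperplanes (3) over $B$ are graphs lying in $B_i$. For $i\le n-2$ the two families agree exactly where $\ell_i=a+Mb$. So $G(n-2,M^2)\cap B\subseteq W_{n-2}$, and by Lemma 12 the box $B$ contains at least $M^{2^{n-1}-2}$ open cells.

Over each of these, $y=h_1,\dots,h_1+M$ are sections. Hence $B_1$ contains at least $M^{q(n)}$ open cells. When $t\ge2$, the $g_E$ give $2\tau$ distinct sections over each of them. The total is $\Omega(t(t^2m)^{q(n)})$, and $2q(n)+1=2^n-1$. ∎

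**Remark 14.** The count $M^{q(n)}$ has no hidden constant. Taking $t=1$ and $\mu=2$ gives, for every $n\ge2$, a single conjunction of at most $12(n-1)$ linear inequalities, some strict, which needs at least $2^{2^{n-1}-1}$ cells. The coefficients have exponentially many digits, so this is not a bound in terms of input length like those of [8, 11].

**Theorem 15.** *Fix $2\le r<n$. For all $t,m\ge1$ there is a list of at most $t$ linear clauses in solved form of dimension $r$, each with at most $m$ inequalities, for which every TTICAD has $\Omega(t^3(t^4+t^2m)^{q(r)})$ cells.*

*Proof.* We put the equations $x_j=0$ for $j>r+1$ in every clause. Passing to the induced CAD, we may assume $n=r+1$. It suffices to attain $t^3(t^4)^{q(r)}$ and $t^3(t^2m)^{q(r)}$ separately.

The first quantity is $t^{2^n-1}$. We may assume $t\ge2n$, take the equations of the hyperplanes of $G(n,\lfloor t/n\rfloor-1)$, and apply Lemma 12.

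For the second, apply Theorem 13 in $\mathbb R^r$ with $\lceil t/3\rceil$ in place of $t$, and add $x_{r+1}=0$ to each clause. With $\nu=\lfloor t/3\rfloor$, take also the $2\nu$ clauses
$$x_{r+1}=b\quad\text{and}\quad x_r-\nu x_{r+1}=a,\qquad a,b\in\{0,\dots,\nu-1\}.$$

The induced CAD of $\mathbb R^r$ is a TTICAD for the clauses from Theorem 13. So $\mathbb R^{r-1}$ has $\Omega((t^2m)^{q(r)})$ open cells. By Lemma 11 each of these carries the $\nu^2$ sections $x_r=a+\nu b$, and hence at least $\nu^2+1$ open cells. Each of those has at least $\nu+1$ cells above it. ∎

The last examples show that the convexity hypotheses are needed. Part (a) is the expected behaviour of a hyperplane arrangement and is included for comparison. Part (b) shows that Corollary 10 needs convexity *after* the equations are substituted.

**Theorem 16.** *Fix $n\ge2$, and let $t\ge4n$ and $m\ge1$.*

*(a) Some list of at most $t$ clauses, each with at most $m$ atoms $\ell\ne a$ of degree one, needs $\Omega((tm)^{2^n-1})$ cells in every TTICAD.*

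*(b) Some list of at most $t$ clauses, each with one equation $x_n=f_i(x_1,\dots,x_{n-1})$ of degree at most two and at most $m$ linear inequalities, needs $\Omega(t(t^2+tm)^{q(n)})$ cells in every TTICAD.*

*Proof.* For (a), share the hyperplanes of $G(n,\lfloor tm/n\rfloor-1)$ among the clauses and apply Lemma 12.

For (b), the order $t^{2^n-1}$ comes from a grid, as in the last proof. For the other term put $M=m\lfloor t/(2n-2)\rfloor-1$. For each form $\ell$ of $G(n-1,M)$, share the values $a=0,\dots,M$ among $\lfloor t/(2n-2)\rfloor$ clauses
$$x_n=\ell^2\ \wedge\ \bigwedge_a x_n>2a\ell-a^2 .$$
Such a clause projects to $\bigwedge_a\ell\ne a$. So $W_{n-1}$ contains the grid, and $\mathbb R^{n-1}$ has at least $M^{q(n)}$ open cells. Adding $\lfloor t/2\rfloor$ distinct clauses $x_n=b$ gives $\Omega(t(tm)^{q(n)})$ cells. ∎

**Remark 17.** The proof of (b) also works with the clauses $x_n=0\wedge\bigwedge_a\ell\ne a$. The algorithm of [6] sees only the polynomials and the designated equations, so its output is unchanged when $\ne$ is replaced by $>$. For $t\ge4n$ it therefore attains the order (1) on linear clauses, where Corollary 10 applies if $n\ge3$.

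### 4.2 Results

Table 1 collects the bounds. The middle column gives the bound from [9] for the first three rows and from [6] for the last two.

**Table 1.** Orders of growth for $t$ clauses of at most $m$ atoms (besides the equation), with $n$ and $d$ fixed.

| Clauses | Earlier upper bound | Smallest TTICAD, worst case |
|---|---|---|
| Arbitrary atoms ($t\ge4n$) | $(tm)^{2^n-1}$ | the same |
| Vertically convex | $(tm)^{2^n-1}$ | $t^{2^n-1}m^{2^{n-1}-1}$, up to a factor $m^\varepsilon$ |
| Linear | $(tm)^{2^n-1}$ | $t^{2^n-1}m^{2^{n-1}-1}$ |
| $x_n=f_i$ of degree at most two, with linear inequalities ($t\ge4n$) | $t(t^2+tm)^{2^{n-1}-1}$, if well oriented | at least this order |
| Linear, with an equation involving $x_n$ ($n\ge3$) | $t(t^2+tm)^{2^{n-1}-1}$ | $t^3(t^4+t^2m)^{2^{n-2}-1}$ |

For example, take a fixed number of linear clauses in four variables. Without equations the bound falls from $m^{15}$ to $m^7$. With an equation involving $x_4$ in each clause it falls from $m^7$ to $m^3$. Neither new exponent can be lowered.

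## 5 Conclusions

For fixed dimension and degree, we have found the exponents governing the size of a smallest TTICAD for vertically convex clauses. Measured by the exponent of $m$, convexity in the last variable is worth one equational constraint. Full convexity, or even linearity, lowers this exponent no further.

We have also found how far the algorithm of [6] can be improved on linear clauses whose equations involve $x_n$. For $n\ge3$ the exponent of $m$ falls from $2^{n-1}-1$ to exactly $2^{n-2}-1$, while for fixed $m$ the exponent of $t$ cannot be lowered. Quadratic equations are enough to remove this gain.

The linear construction is explicit. The non-linear one rests on a topological existence theorem and has very large constants. We have implemented neither, and claim no bound on running time.

### 5.1 Future Work

Several questions remain.

- Can the factor $m^\varepsilon$ in Theorem 9 be reduced, or the auxiliary polynomials of Lemma 7 avoided?
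- Does an existing local projection algorithm, such as that of [21], already achieve these exponents?
- What is the exact joint dependence on $t$ and $m$ in the non-linear case of Corollary 10? Theorem 15 shows only that neither exponent can be lowered on its own.
- For clauses without equations, how much smaller can the worst case be if only the truth of their disjunction must be invariant?
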